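\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ac}{\mathbb{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\CVaR}{CVaR}

\begin{document}
\title{A sharp lower bound for risk aware control of periodic stochastic differential equations over long horizons}
\author{Claude}
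\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk aware minimum principle of Isoh\"at\"al\"a and Haskell applies to risk functions on $\Ll^p$, $p<\infty$, and differs from the risk neutral principle by a risk adjustment process. We determine how much such an adjustment can gain over a long horizon $T$. We treat time homogeneous problems with smooth periodic coefficients and controlled drift and diffusion, whose long run risk neutral solution is smooth and nondegenerate. The data need not be convex. For every law invariant convex risk measure that is finite on $\Ll^p$, we find the optimal risk up to $o(1)$. It is the value of a static problem for one Gaussian variable, in which risk aware control adds $\kappa$ times the relative entropy to the penalty function of the risk measure. Here $\kappa$ is an explicit constant of the system. Consequently no control improves on the risk neutral feedback by more than $\frac{\kappa p}{2}\ln(T\ln T)+O(1)$. For each $p$ we construct a risk measure attaining this bound along a sequence of horizons, and for $p>1$ a Fr\'echet differentiable one attaining its leading term. For the portfolio problem of Isoh\"at\"al\"a and Haskell with an interior Kelly allocation, we also obtain a logarithmic bound, with the best constant, on the accumulated squared risk premium.
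\end{abstract}

\section{Introduction}

Consider the controlled equation and total cost
\begin{equation}\label{eq:intro}
\mathrm{d}x_t=b(x_t,a_t)\D t+\sigma(x_t,a_t)\D w_t,\qquad
C_T=\int_0^Tc(x_t,a_t)\D t+g(x_T).
\end{equation}
A risk neutral controller minimizes $\EE[C_T]$, and a risk aware controller minimizes $\rho(C_T)$ for a law invariant risk function $\rho$. Isoh\"at\"al\"a and Haskell \cite{IH} gave a minimum principle for the second problem when $\rho$ is Fr\'echet differentiable on $\Ll^p$ with $p<\infty$. Risk enters it through the martingale $y'_t=\EE[\mathrm{D}\rho(C_T)\mid\Ff_t]$. In their portfolio example this martingale shifts the Kelly allocation by a risk premium, which they propose as a tool for pricing risk.

The principle does not say how large these effects can be. Under the risk neutral feedback the cost fluctuates on the scale $\sqrt T$, and a risk function that is not positively homogeneous may penalize these fluctuations heavily. One might therefore hope that a suitable $\rho$ rewards risk aware control by a power of $T$, or produces a premium that persists as $T$ grows. We show that for monotone convex risk measures and nondegenerate periodic problems, finiteness on $\Ll^p$ rules this out. The largest possible gain is logarithmic in $T$ and proportional to $p$.

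\paragraph*{Literature review}
Bonalli and Bonnet \cite{BB} extended the minimum principle to nonsmooth coherent risk measures, and Miller and Yang \cite{MY} treated conditional value-at-risk by bilevel optimization. Both keep the horizon fixed.

For long horizons, Mandl \cite{Ma} split the cost of a controlled Markov chain into a nonnegative excess cost and a martingale, and used this to compare controls on the scale of the central limit theorem. We start from the same decomposition. The ergodic risk criteria of \cite{TL} also live on the scale $\sqrt T$, which is too coarse to see the gain studied here. The closest bound is that of Belkina, Kabanov and Presman \cite{BKP}: in the linear quadratic Gaussian problem, a competitor undercuts the mean optimal feedback by $O(\ln T)$ at most, almost surely. Pathwise optimality for nonlinear systems is studied in \cite{DDT}. These results concern sample paths and do not give the optimal value of a risk function.

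In complete markets with logarithmic utility, the role of entropy is classical \cite{BC}, and Wei and Xu \cite{WX} solve the unconstrained portfolio problem for weighted value-at-risk of the log return. Their arguments rest on replication, which is not available for \eqref{eq:intro}. Our formula is an infimal convolution in the sense of Barrieu and El Karoui \cite{BE}, evaluated at a Cornish--Fisher approximation \cite{CF} of the cost. The proof uses the correctors of periodic homogenization \cite{BLP}.

\paragraph*{Contributions and organization of the paper}
Under Assumptions~\ref{as:model} and~\ref{as:rho} we prove the following. (\emph{i}) We give a lower bound on the risk of every measure valued control, and controls that attain it up to $o(1)$. No differentiability of $\rho$ is needed. (\emph{ii}) We deduce that the gain over the risk neutral feedback is at most $\frac{\kappa p}{2}\ln(T\ln T)+O(1)$, and show by examples that this cannot be lowered. (\emph{iii}) We bound the risk premium of \cite[Proposition 5.5]{IH}, with the best leading constant.

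Section~\ref{sec:model} gives the model and Section~\ref{sec:rho} the risk functions. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:ex} the examples, and Section~\ref{sec:concl} concluding remarks. The supporting proofs are in Appendix~\ref{sec:proofs}.

\section{Model}\label{sec:model}

Gradients are row vectors, smooth means $C^\infty$, and periodic means $\mathbb{Z}^{d_x}$-periodic in $x$. The horizon $T$ is large. The letter $K$ denotes constants that may change from line to line, and $\Ot(A)$ stands for $O(A\ln^KT)$. Constants and $o(1)$ terms may depend on the data and on $\rho$. They are uniform over the controls and densities under consideration.

The action set $\Ac\subset\RR^{d_a}$ is compact and the initial state $x_0\in\RR^{d_x}$ is fixed. For a probability measure $\pi$ on $\Ac$, let $b(x,\pi)$, $\sigma(x,\pi)$ and $c(x,\pi)$ be the $\pi$-averages of the coefficients. We identify an action with its Dirac measure. A \emph{control} is a vague controlled solution as in \cite{IH}. It consists of a filtered probability space, a Brownian motion $w$, a progressively measurable measure valued process $\pi$, and the solution of
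\[
\mathrm{d}x_t=b(x_t,\pi_t)\D t+\sigma(x_t,\pi_t)\D w_t .
\]
Its cost is $C_T^\pi=\int_0^Tc(x_t,\pi_t)\D t+g(x_T)$. It is \emph{strict} if each $\pi_t$ is a Dirac measure. Let $J_T(x)$ be the infimum of $\EE[C_T^\pi]$ from the initial state $x$, and put
\[
L^\pi F=\nabla F\,b(x,\pi)+\tfrac12\Tr\bigl[\nabla^2F\,\sigma(x,\pi)\sigma(x,\pi)^\top\bigr].
\]

\begin{assumption}\label{as:model}
The functions $b,\sigma,c$ are smooth on $\RR^{d_x}\times\RR^{d_a}$, $g$ is smooth, and $b,\sigma,c,\nabla g$ are periodic. There are constants $\ell\in\RR$ and $\gamma>0$, a smooth nonconstant $V$ with $V-g$ periodic, and a smooth periodic feedback $a^\circ$ with values in the interior of $\Ac$, such that:

(i) the excess cost rate $\Gamma(x,\pi):=c(x,\pi)+L^\pi V(x)-\ell$ satisfies
\[
\Gamma(x,a^\circ(x))=0,\qquad \Gamma(x,\pi)\ge\gamma\int|a-a^\circ(x)|^2\pi(\mathrm{d}a)\quad\text{for all }x,\pi;
\]

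(ii) $\sigma^\circ\sigma^{\circ\top}$ is positive definite everywhere, where $\sigma^\circ(x):=\sigma(x,a^\circ(x))$;

(iii) $J_T-\ell T-V\to0$ uniformly as $T\to\infty$.
\end{assumption}

Thus $V$ solves the ergodic Bellman equation with a nondegenerate minimizer. With $m(x,\pi):=\nabla V(x)\sigma(x,\pi)$, It\^o's formula gives
\begin{equation}\label{eq:decomp}
C_T^\pi=V(x_0)+\ell T+G_T+M_T+(g-V)(x_T),
\end{equation}
where $G_t:=\int_0^t\Gamma(x_r,\pi_r)\D r\ge0$ and $M_t:=\int_0^tm(x_r,\pi_r)\D w_r$. Both integrands are bounded. If $g=V$, then (iii) is automatic and $a^\circ$ minimizes the expected cost for every horizon. We write $C_T^\circ$ for the cost of $a^\circ$.

We now define the constants of the system. By (ii), the generator $L^\circ$ of the feedback $a^\circ$ has a unique invariant probability $\nu$ on the torus, with positive density. For each smooth periodic $F$, the equation $L^\circ W_F=\nu(F)-F$ has a smooth periodic solution \cite[Chapter 3]{BLP}. Put $s^2:=\nu(|\nabla V\sigma^\circ|^2)>0$, and let $W:=W_F$ for $F=\frac12|\nabla V\sigma^\circ|^2$. Define
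\[
h(x,\pi):=L^\pi W+\tfrac12\bigl(|m(x,\pi)|^2-s^2\bigr),\qquad
n(x,\pi):=m(x,\pi)\sigma(x,\pi)^\top\nabla W^\top .
\]
Then $h(x,a^\circ(x))=0$. The function $h$ measures the effect of an action on the long run variance of the cost. Let $h_a(x)$ be the gradient of $a\mapsto h(x,a)$ and $\Lambda(x)\ge2\gamma I$ the Hessian of $a\mapsto\Gamma(x,a)$, both at $a^\circ(x)$. With $n^\circ(x):=n(x,a^\circ(x))$, set
\begin{equation}\label{eq:const}
k:=h_a\Lambda^{-1}h_a^\top,\qquad \kappa:=\nu(k)/s^2,\qquad \zeta:=\nu(n^\circ)/s^2 .
\end{equation}

\begin{example}\label{ex:port}
The portfolio problem of \cite[Section 5]{IH} has log wealth $x$, allocation $\phi\in[\underline\phi,\bar\phi]\subset(0,\infty)$, drift $r+(\mu-r)\phi-\frac12\sigma^2\phi^2$, diffusion $\sigma\phi$, and costs $c=0$, $g(x)=-x$. Suppose that the Kelly allocation $\phi^\circ=(\mu-r)/\sigma^2$ is interior. Assumption~\ref{as:model} holds with $V=g$ and $\Gamma=\frac12\sigma^2\int(\phi-\phi^\circ)^2\pi(\mathrm{d}\phi)$. Here $W=0$, $s=\sigma\phi^\circ$, $\zeta=0$ and $\kappa=1$.
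\end{example}

\begin{example}\label{ex:hc}
Let $b=b_0(x)+\sigma(x)a$ and $c=c_0(x)+\frac12|a|^2$, where $b_0,\sigma,c_0,g$ are arbitrary smooth periodic functions, $\sigma$ is invertible and $c_0$ is not constant. If $\Ac$ is a sufficiently large ball, then Assumption~\ref{as:model} holds and $\kappa>0$.
\end{example}

The next lemma describes the local exchange of mean for variance.

\begin{lem}\label{lem:local}
We have $|h|+|n-n^\circ|\le K\sqrt\Gamma$, and $|L^\pi F-L^\circ F|\le K_F\sqrt\Gamma$ for smooth periodic $F$. If $\eps$ is small, $|\eta|,|\eta_*|\le\eps$ and $\theta\in[0,\frac12]$, then
\begin{align}
(1-\theta)\Gamma+\eta h&\ge-\tfrac12\eta^2(k+K\theta)-K\eps^3&&\text{for all }x,\pi,\label{eq:loc1}\\
\Gamma+\eta h&=-(\eta\eta_*-\tfrac12\eta_*^2)k+O(\eps^3)&&\text{at }a=a^\circ-\eta_*\Lambda^{-1}h_a^\top.\label{eq:loc2}
\end{align}
\end{lem}

\section{Risk functions}\label{sec:rho}

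\paragraph*{Risk aware objective function}
Fix $p\in[1,\infty)$ and let $q$ be its conjugate exponent. Let $N$ be a standard normal variable. We regard $\rho$ as defined on the space generated by $N$, and extend it to other spaces through laws. For a random variable $X$, we write $X^\uparrow$ for the nondecreasing function of $N$ with the same law.

\begin{assumption}\label{as:rho}
The function $\rho:\Ll^p\to\RR$ is law invariant, monotone, convex and translation invariant.
\end{assumption}

Subtracting a constant, we take $\rho(0)=0$. A \emph{density} is a $Z\in\Ll^q$ with $Z\ge0$ and $\EE Z=1$. Its entropy is $\Ent Z:=\EE[Z\ln Z]$. We use the following standard facts \cite{RS,FS}. The function $\rho$ is continuous, satisfies $\rho(\EE[X\mid\mathcal G])\le\rho(X)$, and has the representation
\[
\rho(X)=\max_Z\{\EE[ZX]-\alpha(Z)\},\qquad \alpha(Z):=\sup_X\{\EE[ZX]-\rho(X)\},
\]
where $Z$ runs over densities. The maximizers are the subgradients of $\rho$ at $X$. The penalty $\alpha\ge0$ is law invariant and $\alpha(1)=0$. For $\kappa\ge0$ define
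\begin{equation}\label{eq:rhok}
\rho_\kappa(X):=\sup_Z\{\EE[ZX]-\alpha(Z)-\kappa\Ent Z\}.
\end{equation}
This is the dual form of the risk that remains after optimal sharing with an agent whose entropic risk measure has tolerance $\kappa$ \cite{BE}.

We call a density \emph{regular} if it is a nondecreasing function of $N$ and $\|Z\|_q\le T$. We put $\bar Z:=(Z\wedge T^{2p})+1/T$.

\begin{lem}\label{lem:dual}
(i) There is an $r_0>0$ such that every density satisfies
\[
r_0e^{\Ent Z/p}\le r_0\|Z\|_q\le1+\alpha(Z),\qquad |\EE[ZN]|\le\sqrt{2\Ent Z},\qquad \EE[ZN^2]\le4\Ent Z+2 .
\]
(ii) If $\|X\|_{3p}\le K\sqrt T$ and $T$ is large, then \eqref{eq:rhok} has a maximizer, and all maximizers have $\|Z\|_q\le T$. If also $X=X^\uparrow$, one of them is regular.

(iii) If $Z_*$ is such a maximizer and $Z$ is a density with $\|Z\|_q\le T$, then
\[
\EE[ZX]-\alpha(Z)-\kappa\EE[Z\ln\bar Z_*]\le\rho_\kappa(X)+\kappa p/T .
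\]
\end{lem}

\paragraph*{Smoothing of densities}
Since $\rho$ need not be differentiable, we smooth its subgradients. Primes denote derivatives in the scalar variable $\xi$.

\begin{lem}\label{lem:smooth}
Let $Z$ be regular and $T^{-1/10}\le\delta\le\ln^{-2}T$. There is a smooth function $u$ such that $Z^\delta:=u'(s\sqrt TN)$ is a density and the following hold.

(i) With $\eps:=\delta^{-1}\sqrt{\ln T/T}$, the function $U(t,\xi):=\EE u(\xi+s\sqrt{T-t}\,N)$ satisfies $0<U'\le KT^{2p}$ and $|U^{(j+1)}|\le K\eps^jU'$ for $j\le4$. Hence $\eta:=U''/U'$ satisfies $|\eta^{(j)}|\le K\eps^{j+1}$ for $j\le2$, and $|\partial_t\eta|\le K\eps^3$.

(ii) We have $\|Z^\delta-Z\|_1\le K\delta\ln T$ and $\Ent Z^\delta\le\Ent Z+K\delta\ln^2T$. Pointwise, $|\ln Z^\delta|\le K\ln T$ and $\ln Z^\delta\ge\ln\bar Z-o(1)$.
\end{lem}

\section{Lower bound on the optimal risk}\label{sec:main}

\paragraph*{Main results}
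With the constants of \eqref{eq:const}, put
\[
\hat C_T:=s\sqrt T\,N+\zeta(N^2-1).
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:rho}, as $T\to\infty$,
\begin{equation}\label{eq:main}
\inf_\pi\rho(C_T^\pi)=V(x_0)+\ell T+\rho_\kappa(\hat C_T)+o(1).
\end{equation}
If $g=V$, the infimum is attained up to $o(1)$ by the strict control \eqref{eq:control} below, and
\begin{equation}\label{eq:neutral}
\rho(C_T^\circ)=V(x_0)+\ell T+\rho(\hat C_T)+o(1).
\end{equation}
\end{thm}

We call $D_T:=\rho(C_T^\circ)-\inf_\pi\rho(C_T^\pi)$ the \emph{gain} from risk awareness.

\begin{cor}\label{cor:log}
Under the same assumptions, $D_T\le\frac{\kappa p}{2}\ln(T\ln T)+O(1)$.
\end{cor}

\begin{proof}
Replacing $g$ by $V$ changes every cost by a bounded amount. Hence
\begin{equation}\label{eq:gain}
D_T=\rho(\hat C_T)-\rho_\kappa(\hat C_T)+O(1),
\end{equation}
with $o(1)$ in place of $O(1)$ if $g=V$. If $Z_0$ and $Z_*$ are maximizers for $\rho(X)$ and $\rho_\kappa(X)$, then inserting each into the other problem gives
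\begin{equation}\label{eq:sandwich}
\kappa\Ent Z_*\le\rho(X)-\rho_\kappa(X)\le\kappa\Ent Z_0 .
\end{equation}
Take $X=\hat C_T$ and $E=\Ent Z_0$. Since $\rho(\hat C_T)\ge\EE\hat C_T=0$, we have $\alpha(Z_0)\le\EE[Z_0\hat C_T]$. Lemma~\ref{lem:dual}(i) now gives
\begin{equation}\label{eq:entbound}
r_0e^{E/p}\le s\sqrt{2TE}+K(1+E).
\end{equation}
This implies first $E=O(\ln T)$, and then $E\le\frac p2\ln(T\ln T)+O(1)$.
\end{proof}

\paragraph*{Proofs of the main results}
The dynamics need not be contractive, so trajectories under two controls cannot be compared path by path. We compare quantiles instead. We first locate them to within a power of $\ln T$. At that precision the risk can be linearized, and the linear term can be computed with smooth test functions.

Write $X\preceq Y$ if $\PP(X\ge y)\le\PP(Y\ge y)+KTe^{-\ln^2T}$ for all $y$.

\begin{lem}\label{lem:compare}
There is an $R=O(\ln^3T)$ such that for every control, every $t\le T$ and both signs,
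\[
s\sqrt t\,N-R\preceq G_t\pm M_t .
\]
For a stopping time $\tau\le t$, the same holds conditionally on $\Ff_\tau$ for the increments over $[\tau,t]$, with $t-\tau$ in place of $t$ on the left.
\end{lem}

Call a control \emph{cheap} if $G_T\le\ln^6T$ almost surely.

\begin{lem}\label{lem:cheap}
Let $\theta=2R/\ln^6T$. For every control there is a cheap control whose processes $\tilde G,\tilde M$ satisfy $(1-\theta)\tilde G_T+\tilde M_T\preceq G_T+M_T$.
\end{lem}

\begin{lem}\label{lem:expand}
Take a cheap control and $\theta\in[0,\frac12]$, and put $\xi_t=(1-\theta)G_t+M_t$. Let $X=\xi_T+\chi$, where $\EE[\chi\mid\Ff_T]=0$ and $\EE e^{\chi^2/K}\le K$. Let $Z$ be regular, and let $Z^\delta,U,\eta,\eps$ be given by Lemma~\ref{lem:smooth} with $\delta=T^{-1/10}$. Evaluate integrands at $(t,\xi_t,x_t,\pi_t)$. Then $\eps^3\EE\int_0^TU'\D t=o(1)$ and
\begin{equation}\label{eq:expand}
\EE[ZX^\uparrow]=\EE[Z\hat C_T]+\EE\int_0^TU'\bigl((1-\theta)\Gamma+\eta h\bigr)\D t+o(1).
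\end{equation}
If $Z_*^{\delta_*}$ and $\eta_*$ come from any regular $Z_*$ and any $\delta_*$ allowed in Lemma~\ref{lem:smooth}, then for each smooth periodic $F$,
\begin{equation}\label{eq:average}
\EE\int_0^TU'\bigl(\eta\eta_*-\tfrac12\eta_*^2\bigr)F\D t=\frac{\nu(F)}{s^2}\,\EE\bigl[Z^\delta\ln Z_*^{\delta_*}\bigr]+o(1).
\end{equation}
\end{lem}

We call an event \emph{negligible} if its probability is $O(T^{-j})$ for every $j$. Suppose each moment of $Y$ grows at most polynomially in $T$ and $\|Z\|_q\le T$. By H\"older's inequality, a negligible event contributes $O(T^{-j})$ to $\EE[ZY]$, for every $j$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\check C_T$ be $\hat C_T$ with $N^2$ replaced by $N^2\wedge\ln^2T$. It is nondecreasing in $N$ for large $T$, and differs from $\hat C_T$ only on a negligible event. By Lemma~\ref{lem:dual}(ii), $\rho_\kappa(\check C_T)=\rho_\kappa(\hat C_T)+o(1)$, and $\rho_\kappa(\check C_T)$ has a regular maximizer $Z_*$. In the first three steps $g=V$, so that by \eqref{eq:decomp} only $G_T+M_T$ matters.

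\emph{Lower bound.} Take any control, and let $X=(1-\theta)\tilde G_T+\tilde M_T$ be as in Lemma~\ref{lem:cheap}. Shift the quantile function of $G_T+M_T$ cyclically by $KTe^{-\ln^2T}$. This gives a copy of $G_T+M_T$ that is at least $X^\uparrow$ outside a negligible event. Therefore
\[
\rho(G_T+M_T)\ge\EE[Z_*X^\uparrow]-\alpha(Z_*)-o(1).
\]
Apply \eqref{eq:expand} with $Z=Z_*$, then \eqref{eq:loc1}, and then \eqref{eq:average} with $\eta_*=\eta$, for $F=k$ and $F=1$. We obtain
\[
\EE[Z_*X^\uparrow]\ge\EE[Z_*\hat C_T]-(\kappa+K\theta)\Ent Z_*^\delta-o(1).
\]
Here $\Ent Z_*^\delta\le\Ent Z_*+o(1)\le p\ln T+o(1)$ and $\theta=O(\ln^{-3}T)$. Hence $\rho(G_T+M_T)\ge\rho_\kappa(\hat C_T)-o(1)$, uniformly over controls.

\emph{Upper bound.} Let $\eta_*$ come from $Z_*$ with $\delta_*=\ln^{-2}T$. With $\xi_t=G_t+M_t$, use the control
\begin{equation}\label{eq:control}
a_t=a^\circ(x_t)-\eta_*(t,\xi_t)\Lambda(x_t)^{-1}h_a(x_t)^\top .
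\end{equation}
Since $\eta_*^2\le KT^{-1}\ln^5T$, it takes values in $\Ac$ and is cheap. The equation for $(x,\xi)$ has bounded Lipschitz coefficients, so the control is well defined. Let $X=\xi_T+\chi$ with $\chi$ as in Lemma~\ref{lem:expand}; for $g=V$ we need only $\chi=0$. Let $Z$ be a regular maximizer for $\rho(X^\uparrow)$. By \eqref{eq:expand}, \eqref{eq:loc2} and \eqref{eq:average}, followed by Lemmas~\ref{lem:smooth}(ii) and~\ref{lem:dual}(iii),
\begin{align*}
\rho(X)&=\EE[Z\hat C_T]-\alpha(Z)-\kappa\EE[Z^\delta\ln Z_*^{\delta_*}]+o(1)\\
&\le\EE[Z\check C_T]-\alpha(Z)-\kappa\EE[Z\ln\bar Z_*]+o(1)\le\rho_\kappa(\hat C_T)+o(1).
\end{align*}

\emph{The risk neutral feedback.} Under $a^\circ$ we have $\Gamma=h=0$, so \eqref{eq:expand} gives $\EE[ZM_T^\uparrow]=\EE[Z\check C_T]+o(1)$ for all regular $Z$. Both $\rho(M_T^\uparrow)$ and $\rho(\check C_T)$ have regular maximizers, and \eqref{eq:neutral} follows.

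\emph{General terminal cost.} Given $\epsilon_0>0$, fix $S$ with $|J_S-\ell S-V|\le\epsilon_0$. Write
\[
C^\pi_{T+S}=V(x_0)+\ell(T+S)+G_T+M_T+Y,
\]
so that $Y$ is the cost incurred after time $T$, minus $\ell S+V(x_T)$. By \eqref{eq:decomp}, $Y$ has Gaussian tails with constants depending only on $S$. For a fixed control process on an interval of length $S$, the expected cost minus $V$ is periodic and Lipschitz in the initial state, uniformly over controls. Partition the torus into arbitrarily small cells. Conditioning on events of $\Ff_T$ on which $x_T$ lies in one cell shows that $\EE[Y\mid\Ff_T]\ge-\epsilon_0$ for every control. Using one nearly optimal control for each cell, we can continue any control on $[0,T]$ so that $\EE[Y\mid\Ff_T]\le2\epsilon_0$.

The first fact gives $\rho(G_T+M_T+Y)\ge\rho(G_T+M_T)-\epsilon_0$, to which the lower bound applies. The second fact, and the upper bound with $\chi=Y-\EE[Y\mid\Ff_T]$, give a control with $\rho(G_T+M_T+Y)\le\rho_\kappa(\hat C_T)+2\epsilon_0+o(1)$. Finally, Lemma~\ref{lem:dual}(i,ii) gives $\rho_\kappa(\hat C_{T+S})-\rho_\kappa(\hat C_T)=O(\sqrt{\ln T/T})$. Let $T\to\infty$ and then $\epsilon_0\to0$.
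\end{proof}

\section{Examples of extremal risk functions and the portfolio allocation problem}\label{sec:ex}

\paragraph*{Risk functions}
Let $\CVaR_\epsilon(X)$ be the maximum of $\EE[ZX]$ over densities $Z\le1/\epsilon$. Put $\epsilon_j=\exp(-4^j)$ and define
\begin{align*}
\rho^{\mathrm{lac}}(X)&:=\EE X\vee\sup_{j\ge1}\bigl\{\CVaR_{\epsilon_j}(X)-\epsilon_j^{-1/p}\bigr\},\\
\rho^{\mathrm{sm}}(X)&:=\sup_Z\bigl\{\EE[ZX]-(\|Z\|_q-1)-\Ent Z\bigr\}.
\end{align*}
Neither depends on the control problem. The second is of the differentiable type considered in \cite{IH}.

\begin{prop}\label{prop:sharp}
Both functions satisfy Assumption~\ref{as:rho}. For $p>1$, $\rho^{\mathrm{sm}}$ is everywhere Fr\'echet differentiable, with an almost surely positive derivative. In every problem satisfying Assumption~\ref{as:model}:

(i) for $\rho^{\mathrm{lac}}$, $D_T=\frac{\kappa p}{2}\ln(T\ln T)+O(1)$ along a sequence $T\to\infty$;

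(ii) for $\rho^{\mathrm{sm}}$, $D_T/\ln T\to\kappa p/2$.
\end{prop}

Risk functions that are close to coherent ones gain much less.

\begin{prop}\label{prop:coh}
Suppose Assumptions~\ref{as:model} and~\ref{as:rho} hold and $g=V$. Suppose that $\rho-\bar\rho$ is bounded, where $\bar\rho$ is coherent and has a G\^ateaux derivative $Z_\infty$ at $N$. Then $D_T\to\kappa\Ent Z_\infty$.
\end{prop}

For the smoothed mean-semideviation of \cite[Definition 5.1]{IH} with weight $\beta\in(0,1]$, we may take the mean-semideviation as $\bar\rho$. Then $Z_\infty=1+\frac\beta2\operatorname{sgn}N$, and the gain tends to
\[
\tfrac\kappa2\bigl[(1+\tfrac\beta2)\ln(1+\tfrac\beta2)+(1-\tfrac\beta2)\ln(1-\tfrac\beta2)\bigr].
\]

\paragraph*{Portfolio allocation problem}
Consider Example~\ref{ex:port}. Let $\pi$ be an optimal control adapted to the filtration of $w$, and suppose $\rho$ has a positive G\^ateaux derivative at $C_T^\pi$. Write $y'_t=\EE[\mathrm{D}\rho(C^\pi_T)\mid\Ff_t]$ and $\mathrm{d}y'_t=z'_t\D w_t$. The risk premium of \cite[Proposition 5.5]{IH} is $\iota_t=\sigma z'_t/y'_t$.

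\begin{prop}\label{prop:premium}
In this setting, under Assumption~\ref{as:rho},
\[
\EE\Bigl[y'_T\int_0^T\iota_t^2\D t\Bigr]\le p\sigma^2\ln(T\ln T)+O(1).
\]
For $\rho^{\mathrm{sm}}$ with $p>1$, such an optimal control exists, and the left side is $(p+o(1))\sigma^2\ln T$.
\end{prop}

\begin{rem}\label{rem:fail}
The other two risk functions of \cite[Definition 5.1]{IH} show that Corollary~\ref{cor:log} needs both $p<\infty$ and monotonicity, already in Example~\ref{ex:port}.

The entropic risk with parameter $\vartheta>0$ is not finite on any such $\Ll^p$. A constant allocation $\phi$ has entropic risk $-x_0-T[r+(\mu-r)\phi-\frac12(1+\vartheta)\sigma^2\phi^2]$. Lowering $\phi$ slightly from $\phi^\circ$ gains a positive multiple of $T$.

The mean-deviation $\EE X+\beta\|X-\EE X\|_2$ is not monotone. Put $N=-w_T/\sqrt T$. Switch from $\phi^\circ$ to $\bar\phi$ at time $T-\lambda\sqrt T$ if $w$ then exceeds $\sqrt T/\beta$. In $\Ll^2$,
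\[
(G_T+M_T)/\sqrt T=sN+\lambda\Gamma(\bar\phi)\mathbf 1_{\{N<-1/\beta\}}+o(1).
\]
The derivative of the mean-deviation at $sN$ is $1+\beta N$, which is negative on this event. For small $\lambda>0$ the switch gains a positive multiple of $\sqrt T$, by wasting wealth in good outcomes.
\end{rem}

\section{Conclusions}\label{sec:concl}

For the problems studied here, the long run optimal risk depends on the system only through the five numbers $V(x_0),\ell,s,\zeta,\kappa$, whatever the convex risk measure on $\Ll^p$. The exponent $p$, which enters the minimum principle as an integrability condition, determines the largest gain and the largest risk premium that such a risk measure can produce. In the portfolio problem, the risk adjusted time average of $\iota_t^2$ is $O(\ln T/T)$. A premium that persists in this sense therefore requires a risk function outside Assumption~\ref{as:rho}, or one that changes with the horizon.

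The proof uses periodicity to obtain bounded correctors, and it uses the interior quadratic minimum to obtain Lemma~\ref{lem:local}. We have not treated unbounded coefficients, or minimizers that are degenerate or lie on the boundary of $\Ac$.

\appendix
\section{Proofs of the results}\label{sec:proofs}

\subsection{Proofs for Section 2}

\begin{proof}[Proof of Example~\ref{ex:hc}]
Let $L_0$ be the generator for $a=0$. Let $e^{-V}$ be the positive periodic eigenfunction of $L_0-c_0$, with eigenvalue $-\ell$. Then $L_0V-\frac12|\nabla V\sigma|^2+c_0=\ell$. So $V$ is not constant, and $\Gamma(x,\pi)=\frac12\int|a-a^\circ|^2\pi(\mathrm{d}a)$ with $a^\circ=-(\nabla V\sigma)^\top$. Add a constant to $V$ so that $\nu(e^{V-g})=1$.

Let $P^\circ$ be the semigroup of $L^\circ$. The function $\ell T+V-\ln P^\circ_Te^{V-g}$ solves the finite horizon Bellman equation with unconstrained actions. By parabolic regularity its gradient is bounded uniformly in $T$, so it equals $J_T$ when $\Ac$ is large. Ergodicity gives (iii). Finally $k=|\nabla W\sigma|^2$, and $W$ is not constant because $|\nabla V\sigma|$ vanishes at some points but not at all.
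\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The averaged coefficients differ from their values at $a^\circ$ by at most $K\int|a-a^\circ|\pi(\mathrm{d}a)\le K\sqrt\Gamma$. This gives the first bounds. Taylor's formula gives \eqref{eq:loc2}.

Replacing $\eta$ by $\eta/(1-\theta)$ reduces \eqref{eq:loc1} to $\theta=0$. We may assume $\Gamma+\eta h<0$. Then $\Gamma\le K\eps\sqrt\Gamma$, so $\int|a-a^\circ|^2\pi(\mathrm{d}a)\le K\eps^2$. The mean $\bar a$ of $\pi$ is thus within $K\eps$ of $a^\circ$, and the $\pi$-average of each coefficient is within $K\eps^2$ of its value at $\bar a$. In particular $h(x,\pi)=h(x,\bar a)+O(\eps^2)$.

Let $H(a)$ be $c+\nabla Vb+\Tr[\sigma^{\circ\top}\nabla^2V\sigma]$ at $(x,a)$, minus its value at $a^\circ(x)$. With $\Delta=\sigma(x,\pi)-\sigma^\circ(x)$,
\[
\Gamma(x,\pi)=\int H\D\pi+\tfrac12\Tr[\nabla^2V\Delta\Delta^\top].
\]
Apply Assumption~\ref{as:model}(i) to the measure with mass $t$ at $a$ and $1-t$ at $a^\circ$, and let $t\to0$. This gives $H(a)\ge\gamma|a-a^\circ|^2$ on $\Ac$. So $H$ is convex on a ball about $a^\circ$ of radius independent of $x$, and bounded away from zero on the rest of $\Ac$. The tangent plane of $H$ at $\bar a$ is $O(\eps)$ on $\Ac$, and hence lies below $H$ on all of $\Ac$. Thus $\int H\D\pi\ge H(\bar a)$. The quadratic term changes by $O(\eps^3)$ when $\pi$ is replaced by $\bar a$. With $v=\bar a-a^\circ$ we conclude that
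\[
\Gamma+\eta h\ge\tfrac12v^\top\Lambda v+\eta h_av-K\eps^3\ge-\tfrac12\eta^2k-K\eps^3.\qedhere
\]
\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(i) Jensen's inequality under $Z\D\PP$ gives $\Ent Z\le p\ln\|Z\|_q$. By continuity $\rho\le1$ on a ball of some radius $r_0$, so $\alpha(Z)\ge r_0\|Z\|_q-1$. The other two bounds follow from $\EE[ZY]\le\Ent Z+\ln\EE e^Y$, with $Y=\lambda N$ and $Y=N^2/4$.

(ii) Suppose $Z$ does at least as well in \eqref{eq:rhok} as the constant density. Since $\EE[Z|X|]\le\EE[Z|X|^3]^{1/3}\le\|Z\|_q^{1/3}\|X\|_{3p}$, we get
\[
r_0\|Z\|_q-1\le\alpha(Z)\le\EE[ZX]-\EE X\le K\sqrt T\,(\|Z\|_q^{1/3}+1).
\]
Hence $\|Z\|_q\le KT^{3/4}\le T$. Both $\alpha$ and $\Ent$ are weak$^*$ lower semicontinuous, so a maximizer exists. If $X=X^\uparrow$, then law invariance and the Hardy--Littlewood inequality show that $Z^\uparrow$ does at least as well as $Z$.

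(iii) Put $A(Z)=\EE[ZX]-\alpha(Z)$, which we may assume finite, and $Z_t=(1-t)Z_*+tZ$. Concavity of $A$, optimality of $Z_*$ and convexity of $z\ln z$ give
\[
t\bigl(A(Z)-A(Z_*)\bigr)\le\kappa(\Ent Z_t-\Ent Z_*)\le\kappa t\,\EE[(Z-Z_*)\ln Z_t].
\]
Since $(1-t)Z_*\le Z_t\le Z_*+1/T+tZ$, it follows that
\[
A(Z)-\kappa\EE[Z\ln(Z_*+1/T+tZ)]\le\rho_\kappa(X)-\kappa\ln(1-t).
\]
Let $t\to0$, using dominated convergence. Finally $\ln(Z_*+1/T)\le\ln\bar Z_*+p(Z_*/T^{2p})^{1/p}$, and $\EE[ZZ_*^{1/p}]\le\|Z\|_q\le T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $\bar Z=f(N)$, with $f$ nondecreasing and $1/T\le f\le2T^{2p}$. Since $\EE[Z;Z>T^{2p}]\le\|Z\|_q\PP(Z>T^{2p})^{1/p}\le1/T$, we have $\|\bar Z-Z\|_1\le2/T$.

Let $N'$ be an independent standard normal and put $f_\tau(y)=\EE f(y+\tau N')$. Then $f_\tau^{(j)}(y)=\tau^{-j}\EE[f(y+\tau N')\mathrm{He}_j(N')]$, where $\mathrm{He}_j$ is the Hermite polynomial. Split the expectation at $|N'|=K\sqrt{\ln T}$, with $K$ so large that the outer part is at most $1/T$. This gives
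\begin{equation}\label{eq:hermite}
|f_\tau^{(j)}|\le K\bigl(\sqrt{\ln T}/\tau\bigr)^jf_\tau,\qquad j\le4 .
\end{equation}
Let $Z^\delta$ be $f_\delta(N+\delta\sqrt{\ln T})$ divided by its mean, and let $u$ be a corresponding primitive.

By monotonicity of $f$ and \eqref{eq:hermite} with $\tau=1$,
\[
\EE|f(N+y)-f(N)|=|f_1(y)-f_1(0)|\le2\bigl(e^{K|y|\sqrt{\ln T}}-1\bigr).
\]
Average over $y=\delta(\sqrt{\ln T}+N')$. We find that the normalizing mean is $1+O(\delta\ln T)$ and that $\|Z^\delta-\bar Z\|_1\le K\delta\ln T$. In particular $Z^\delta$ takes values in $[1/(2T),4T^{2p}]$. On that interval $z\ln z$ is $K\ln T$-Lipschitz, and $\EE[\bar Z\ln\bar Z]\le\Ent Z+K\ln T/T$. This gives the entropy bound. Also $f_\delta(y+\delta\sqrt{\ln T})\ge f(y)\PP(N'\ge-\sqrt{\ln T})$, which completes (ii).

For (i), $U'(t,\xi)$ is a constant multiple of $f_\tau(\xi/(s\sqrt T)+\delta\sqrt{\ln T})$ with $\tau^2=\delta^2+1-t/T$, so \eqref{eq:hermite} applies. The heat equation gives $\partial_t\eta=-\frac12s^2(\eta''+2\eta\eta')$.
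\end{proof}

\subsection{Proofs for Section 4}

Suppose $\partial_tU+\frac12s^2U''=0$ and $\mathrm{d}\xi_t=\lambda_t\D t\pm\mathrm{d}M_t$. By It\^o's formula, the process $U(t,\xi_t)+U''(t,\xi_t)W(x_t)$ has drift
\begin{equation}\label{eq:ito}
U'\lambda+U''h+U'''(\lambda W\pm n)+\tfrac12U''''W\,(|m|^2-s^2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\omega=e^{-\ln^2T}$, and let $\Phi$ be the normal distribution function. Fix $y$. For $r\in[0,t]$ put
\[
v_r=t-r+\ln^4T,\qquad e_r=\frac{\ln T}{\sqrt{v_r}}\le\frac1{\ln T},\qquad U(r,\xi)=\Phi(z),\quad z=\frac{\xi-y}{s\sqrt{v_r}} .
\]
For $j=1,2,3$ we have $|U^{(j+1)}|\le Ke_r^jU'$ when $|z|\le2\ln T$, and $|U^{(j+1)}|\le K\omega$ otherwise. In the first region, $U'$ changes by a factor $1+o(1)$ over a unit interval in $\xi$. Hence, everywhere,
\begin{equation}\label{eq:shift}
U(r,\xi-1)-K\omega\le U+U''W\le U(r,\xi+1)+K\omega .
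\end{equation}

Take $\xi_0=0$ and $\lambda_r=\Gamma+K_0e_r^2$. In the first region, \eqref{eq:ito} is at least
\[
U'\bigl(\Gamma+K_0e_r^2-Ke_r\sqrt\Gamma-Ke_r^2(1+K_0e_r^2)\bigr).
\]
This is nonnegative if $K_0$ is a large constant and $T$ is large. In the second region \eqref{eq:ito} is at least $-K\omega$. The martingale part has a bounded integrand, so \eqref{eq:shift} gives
\[
\EE U(t,\xi_t+1)\ge U(0,-1)-KT\omega .
\]
Since $\sqrt{v_t}=\ln^2T$ and $\Phi(-2\ln T)\le\omega$,
\[
U(t,\xi)\le\mathbf 1_{\{\xi\ge y-2s\ln^3T\}}+\omega,\qquad
U(0,-1)\ge\PP\bigl(s\sqrt tN\ge y+1+2s\ln^3T\bigr)-\omega .
\]
Also $\int_0^te_r^2\D r\le\ln^3T$, so $\xi_t\le G_t\pm M_t+K_0\ln^3T$. This proves the claim with $R=(K_0+4s)\ln^3T+2$. For the conditional statement, start the same argument at $\tau$ and condition on $\Ff_\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
Let $\tau$ be the first time $G$ reaches $\ln^6T$, or $T$ if it does not. Follow the given control until $\tau$, and the feedback $a^\circ$ afterwards. The new control is cheap, since $\tilde G$ is constant after $\tau$. Apply Lemma~\ref{lem:compare} with the minus sign to the new control and with the plus sign to the old one. Conditionally on $\Ff_\tau$,
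\[
\tilde M_T-\tilde M_\tau-2R\preceq s\sqrt{T-\tau}\,N-R\preceq(G_T+M_T)-(G_\tau+M_\tau).
\]
The two controls agree up to $\tau$, so $\tilde G_T+\tilde M_T-2R\,\mathbf 1_{\{\tau<T\}}\preceq G_T+M_T$. Finally $2R\,\mathbf 1_{\{\tau<T\}}\le\theta\tilde G_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Here $\eps=\Ot(T^{-2/5})$ and $T\eps^2\ge1$, and every error of size $\Ot(T\eps^3)$ is $o(1)$. Let $B$ be a Brownian motion with variance $s^2$ per unit time.

\emph{Step 1: quantiles.} Lemma~\ref{lem:compare} and cheapness give
\[
s\sqrt tN-K\ln^6T\preceq\xi_t\preceq s\sqrt tN+K\ln^6T.
\]
The same holds for $X$ with $t=T$, by the tail bound on $\chi$. An interval of length $1/(s\sqrt T)$ that meets $[-\ln T,\ln T]$ has Gaussian mass at least $K^{-1}T^{-1/2}e^{-\frac12\ln^2T}$. This exceeds the error allowed in $\preceq$. Hence, on $\{|N|\le\ln T\}$,
\begin{equation}\label{eq:close}
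|\xi_t^\uparrow-s\sqrt tN|=\Ot(1),\qquad|X^\uparrow-s\sqrt TN|=\Ot(1).
\end{equation}
The complement of this event is negligible. As $\ln U'$ is $K\eps$-Lipschitz and $\EE U'(t,B_t)=1$, we get $\EE U'(t,\xi_t)\le2$. This proves the first claim.

\emph{Step 2: the weighted excess cost.} The drift of $U'(t,\xi_t)$ is bounded in absolute value by $K(\eps\Gamma+\eps^2)U'$. It\^o's formula for $G_tU'(t,\xi_t)$ gives
\[
\EE\int_0^TU'\Gamma\D t\le\ln^6T\Bigl(2+K\eps\,\EE\int_0^TU'\Gamma\D t+KT\eps^2\Bigr).
\]
So the left side is $\Ot(T\eps^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
\EE\int_0^TU'\bigl(\eps^2\sqrt\Gamma+\eps^3\bigr)\D t=\Ot(T\eps^3).
\end{equation}

\emph{Step 3: averaging.} Let $\psi(t,\xi)$ satisfy $|\psi^{(j)}|\le K\eps^{2+j}U'$ for $j\le2$, and $|\partial_t\psi|\le K\eps^4U'$. By Lemma~\ref{lem:local}, the process $\psi(t,\xi_t)W_F(x_t)$ has drift
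\[
\psi\,(\nu(F)-F)+O\bigl(U'(\eps^2\sqrt\Gamma+\eps^3)\bigr).
\]
Its expectation is $O(\eps^2)$ at both ends of $[0,T]$. Moreover \eqref{eq:close} gives $\EE\psi(t,\xi_t)=\EE\psi(t,B_t)+\Ot(\eps^3)$. With \eqref{eq:err} we obtain
\begin{equation}\label{eq:avg}
\EE\int_0^T\psi(t,\xi_t)F(x_t)\D t=\nu(F)\,\EE\int_0^T\psi(t,B_t)\D t+o(1).
\end{equation}
Since $\delta_*\ge\delta$, this applies to $\psi=U'(\eta\eta_*-\frac12\eta_*^2)$. Under the measure with density process $U'(t,B_t)$, the process $B$ has drift $s^2\eta$. Also $\mathrm{d}\ln U_*'(t,B_t)=\eta_*\D B_t-\frac12s^2\eta_*^2\D t$ and $U_*'(0,0)=1$. Therefore
\[
\EE\bigl[Z^\delta\ln Z_*^{\delta_*}\bigr]=s^2\,\EE\int_0^T\psi(t,B_t)\D t,
\]
which proves \eqref{eq:average}.

\emph{Step 4: the expected utility.} Use \eqref{eq:ito} with $\lambda=(1-\theta)\Gamma$ and the plus sign. The term $U''W$ contributes $O(\eps)$ at the two ends. By Lemma~\ref{lem:local} and \eqref{eq:err},
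\[
\EE u(\xi_T)-\EE u(B_T)=\EE\int_0^TU'\bigl((1-\theta)\Gamma+\eta h\bigr)\D t+\EE\int_0^TU'''n^\circ\D t+o(1).
\]
By \eqref{eq:avg} with $\psi=U'''$ and Gaussian integration by parts, the second integral equals, up to $o(1)$,
\[
\nu(n^\circ)\,T\,\EE u'''(B_T)=\zeta\,\EE[Z^\delta(N^2-1)].
\]

\emph{Step 5: linearization.} For $|y|=\Ot(1)$ we have $u(\xi+y)-u(\xi)=u'(\xi)(y+\Ot(\eps))$. Since $\EE[\chi\mid\Ff_T]=0$, this gives $\EE u(X)=\EE u(\xi_T)+o(1)$. With \eqref{eq:close} it also gives
\[
\EE u(X)-\EE u(B_T)=\EE\bigl[Z^\delta(X^\uparrow-s\sqrt TN)\bigr]+o(1).
\]
Together with Step 4, this is \eqref{eq:expand} with $Z^\delta$ in place of $Z$. Finally, $X^\uparrow-\hat C_T=\Ot(1)$ outside a negligible event, and $\|Z^\delta-Z\|_1=\Ot(T^{-1/10})$. So we may replace $Z^\delta$ by $Z$.
\end{proof}

\subsection{Proofs for Section 5}

We use that $\CVaR_\epsilon(N)\le\sqrt{2\ln(1/\epsilon)}$, and that the ratio of the two sides tends to one as $\epsilon\to0$.

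\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Given $X\in\Ll^p$, choose $t$ with $\|(X-t)_+\|_p\le\frac12$. Then $\EE[ZX]\le t+\frac12\|Z\|_q$, and $\|Z\|_q\le\epsilon^{-1/p}$ if $Z\le1/\epsilon$. So both functions are finite. The rest of Assumption~\ref{as:rho} is clear from their form.

Let $p>1$. The same estimate shows that maximizing sequences for $\rho^{\mathrm{sm}}(X)$ are bounded in $\Ll^q$. They converge weakly to the maximizer, which is unique by strict convexity of $\Ent$. The norm and the entropy are weakly lower semicontinuous and their sum converges to its value at the limit, so the norms converge. By uniform convexity of $\Ll^q$ the sequences converge strongly. Strong convergence of all maximizing sequences is equivalent to Fr\'echet differentiability \cite{AR}. The maximizer is positive almost surely: otherwise mixing in a little of the constant density would improve it, as $z\ln z$ has slope $-\infty$ at zero.

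(i) Put $E_j=4^j$ and define $T=T_j$ by $s\sqrt{2TE_j}=4e^{E_j/p}$. Then $E_j=\frac p2\ln(T\ln T)+O(1)$. Consider any $Y$ with $|Y-s\sqrt TN|\le K\ln^2T$. In $\rho^{\mathrm{lac}}(Y)$ the $j$th term is $(3+o(1))e^{E_j/p}$. The mean and the earlier terms are at most $(2+o(1))e^{E_j/p}$, and the later terms are negative for large $j$. So $\rho^{\mathrm{lac}}(Y)=\CVaR_{\epsilon_j}(Y)-e^{E_j/p}$.

Let $A$ be the upper tail event of $N$ with probability $2\epsilon_j$, and let $Z_1=\frac12+\mathbf 1_A/(4\epsilon_j)$. Since $\Ent Z\ge\EE[Z\ln Z_1]$ for all densities,
\[
\rho^{\mathrm{lac}}_\kappa(\check C_T)\le\rho^{\mathrm{lac}}(\check C_T-\kappa\ln Z_1).
\]
The upper quantiles of $\check C_T$ at levels $\epsilon_j$ and $2\epsilon_j$ differ by at least $K^{-1}\sqrt{T/\ln T}$, whereas $|\ln Z_1|=O(\ln T)$. Hence $\check C_T$ and $\check C_T-\kappa\ln Z_1$ have the same upper tail event of probability $\epsilon_j$. On it $\ln Z_1\ge E_j-\ln4$. Thus $\rho^{\mathrm{lac}}(\check C_T)-\rho^{\mathrm{lac}}_\kappa(\check C_T)\ge\kappa(E_j-\ln4)$. Now use \eqref{eq:gain} and Corollary~\ref{cor:log}.

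(ii) The penalty in the definition of $\rho^{\mathrm{sm}}$ is convex and weak$^*$ lower semicontinuous, so it equals $\alpha$. Test \eqref{eq:rhok} with the normalized indicator of the upper tail of $N$ of probability $T^{-p/2}$. Its penalty is $O(\sqrt T)$, so
\begin{equation}\label{eq:test}
\rho^{\mathrm{sm}}_\kappa(\hat C_T)\ge(1-o(1))\,s\sqrt{pT\ln T}.
\end{equation}
The left side is at most $\EE[Z_*\hat C_T]$ for a maximizer $Z_*$. By Lemma~\ref{lem:dual}(i), $\Ent Z_*\ge(\frac p2-o(1))\ln T$. The claim follows from \eqref{eq:gain}, \eqref{eq:sandwich} and Corollary~\ref{cor:log}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coh}]
The dual set $\mathcal Z$ of $\bar\rho$ is bounded and weak$^*$ closed in $\Ll^q$. The penalty $\alpha$ is bounded on $\mathcal Z$ and infinite elsewhere. Let $Z_T$ be a regular maximizer for $\rho(\check C_T)$ or for $\rho_\kappa(\check C_T)$. Dividing the objective by $s\sqrt T$ shows that $\EE[Z_TN]\to\bar\rho(N)$. By Helly's theorem, every sequence of these densities has an almost surely convergent subsequence. Its limit is a subgradient of $\bar\rho$ at $N$, and hence equals $Z_\infty$. Boundedness in $\Ll^q$ gives $\Ent Z_T\to\Ent Z_\infty$. Conclude by \eqref{eq:gain} and \eqref{eq:sandwich}.
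\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:premium}]
Put $Z=y'_T$, $\xi=G_T+M_T$ and $N=-w_T/\sqrt T$. For the Kelly allocation, $G_T+M_T=s\sqrt TN$. The cost is affine in the measure valued control. Differentiating along the segment from $\pi$ to the Kelly allocation therefore gives $\EE[Z\xi]\le s\sqrt T\,\EE[ZN]$. Hence
\begin{equation}\label{eq:last}
\alpha(Z)+\rho(\xi)=\EE[Z\xi]\le s\sqrt{2T\Ent Z}.
\end{equation}
Since $\rho(\xi)\ge\EE\xi\ge0$, the entropy of $Z$ satisfies \eqref{eq:entbound}, and so $\Ent Z\le\frac p2\ln(T\ln T)+O(1)$. Under $Z\D\PP$ the process $w$ has drift $z'/y'$. The entropy formula on Wiener space \cite{Fo} gives $\Ent Z=\frac12\EE[Z\int_0^T(z'_t/y'_t)^2\D t]$, which proves the bound.

For $\rho^{\mathrm{sm}}$, Theorem~\ref{thm:main} and \eqref{eq:test} give $\rho(\xi)\ge(1-o(1))s\sqrt{pT\ln T}$. Then \eqref{eq:last} gives $\Ent Z\ge(\frac p2-o(1))\ln T$.

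It remains to prove existence. Given any control, let $\phi_t$ be the conditional expectation of the mean of $\pi_t$ given $w$ up to time $t$. By Jensen's inequality $C^\phi_T\le\EE[C^\pi_T\mid w]$, so $\rho(C_T^\phi)\le\rho(C_T^\pi)$. The strict controls adapted to $w$ form a closed bounded convex subset of $\Ll^2(\Omega\times[0,T])$. On it $\phi\mapsto\rho(C^\phi_T)$ is convex and continuous, so it attains its minimum.
\end{proof}

\end{document}
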